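\documentclass[a4paper,10pt]{amsart}

\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{la}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{prob}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\title[Lower Bounds for Discrete HJB Equations]{Sharp Lower Bounds for Newton-Type Solvers of Discrete HJB Equations and HJB Obstacle Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine, up to logarithmic factors, how many steps a Newton-type method needs in the worst case to solve a discrete HJB equation with two controls. By a Newton-type method we mean one that alternates linear solves with pointwise operations which follow the same rule at every node. Policy iteration, penalty methods and logarithmic barrier methods are examples. For $N$ unknowns, CFL number $\kappa$ and accuracy $\varepsilon$, the answer is $\min\{\kappa\ln(1/\varepsilon),\sqrt N\}$. For the min-max obstacle problem with a general second matrix, we prove a lower bound of order $\min\{\kappa\ln(1/\varepsilon),N\}$.

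Two further results apply to arbitrary algorithms. If a continuous control is accessed only through pointwise optimisation and evaluation, and dense matrices are admitted, then no randomised algorithm has a better dimension-independent convergence factor than explicit iteration. For a fixed first order scheme with constant coefficients in two dimensions and rough data, approximating the solution to constant accuracy is P-hard. None of our examples is uniformly elliptic.\bigskip

\noindent\textit{Key Words:} HJB Equation, HJB Obstacle Problem, Penalty Method, Policy Iteration, Interior Point Method, Mesh Independence, Lower Bound\bigskip

\noindent\textit{2020 Mathematics Subject Classification:} 65K15, 65Y20, 90C40, 90C51, 93E20
\end{abstract}

\maketitle

\section{Introduction}

Monotone finite difference schemes are the standard way of approximating viscosity solutions of Hamilton-Jacobi-Bellman (HJB) equations (cf.\,\cite{BS,FL}). An implicit scheme avoids the time step restriction of an explicit one, at the price of a non-linear system in every step. Witte and Reisinger \cite{WR} study the following two systems, in which $\mathbf U$ is a compact set of controls, all matrices are strictly diagonally dominant M-matrices, and minima and maxima are taken row by row.

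\begin{prob}\label{P1}
(HJB equation) Find $x\in\mathbb R^N$ such that
\begin{equation}\label{E1}
\min_{u\in\mathbf U}\{A_u\,x-b_u\}=0.
\end{equation}
\end{prob}

\begin{prob}\label{P2}
(HJB obstacle problem) Find $z\in\mathbb R^N$ such that
\begin{equation}\label{E2}
\min\Big\{\max_{u\in\mathbf U}\{A_u\,z-b_u\},\,\tilde Az-\tilde b\Big\}=0.
\end{equation}
\end{prob}

Suppose that the row sums are at least $1$ and the diagonal entries at most $\kappa$. For an implicit Euler step, $\kappa-1$ is the usual CFL number, and we also use that name for $\kappa$. Explicit iteration gains a factor $\varepsilon$ in $\kappa\ln(1/\varepsilon)$ steps, which is no better than explicit time stepping. One therefore uses policy iteration, or Newton's method on a penalised equation, and expects that a few linear solves will do, whatever the mesh.\bigskip

For policy iteration, this expectation is known to fail. In the experiments of \cite{WR}, it can need a number of steps proportional to $N$, while the count for the penalised equation hardly changes. This suggests that a better iteration might be mesh-independent for all systems \eqref{E1}, and \cite{WR} closes by asking for an extension to more general Isaacs equations. We show that no Newton-type iteration has this property, and we find the best possible number of steps.\bigskip

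Existing lower bounds mostly concern particular iterations: policy iteration and active set methods \cite{SR,BMZ,Fe,PH}, policy mirror descent \cite{JPR}, and first order methods, which solve no linear systems \cite{GG}. For interior point methods on general linear programs, a bound of order $N^{1/3}$ is known for long-step primal-dual methods \cite{TY}, and one of order $\sqrt N$, up to logarithms, for methods that stay close to the central path \cite{DNT}. For Markov decision processes, path following can take exponentially long if the discount factor is unrestricted \cite{KV}. These results leave room for other penalty terms, weights, paths or extrapolations. On the positive side, Newton's method converges superlinearly in function space under a Cordes condition \cite{SS}, and about $N^{1/3}$ barrier steps suffice for the classical obstacle problem with a symmetric M-matrix \cite{Vl}.\bigskip

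We treat a whole class of methods at once. In one step, a \textit{Newton-type method} (Definition \ref{DefNewton}) may solve any number of linear systems built from the given matrices, their transposes and diagonal weights. Between steps, it may apply any pointwise function, provided that the function is the same at every node. It need not follow a path, keep feasibility or decrease a merit function. Our main results are as follows.
\begin{itemize}
\item For Problem \ref{P1} with two controls, Newton-type methods need $\min\{\kappa\ln(1/\varepsilon),\sqrt N\}$ steps in the worst case, up to logarithmic factors, even for sparse matrices (Theorem \ref{ThmHJB}). So the better of explicit iteration and the short-step barrier method is essentially optimal in this class.
\item For Problem \ref{P2} with a general matrix $\tilde A$, they need at least of the order of $\min\{\kappa\ln(1/\varepsilon),N\}$ steps (Theorem \ref{ThmGame}).
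\item For Problem \ref{P1} with dense matrices and a continuous control that is accessed through pointwise optimisation and evaluation, the factor $1-1/\kappa$ of explicit iteration is optimal among \textit{all} algorithms when $N$ is large (Theorem \ref{ThmCont}).
\end{itemize}
These are bounds on the number of steps, and not on sequential work. Our matrices are triangular, so a node-by-node sweep in the right order solves the examples.\bigskip

The proofs of the first two results hide a chain of decisions in a mixing network. Its effect cancels exactly in any linear system whose weights do not yet mark the chain. Locally indistinguishable gadgets of this kind go back to Cai, F\"urer and Immerman \cite{CFI}; see also \cite{GKMS,LPS} for related invariance arguments for linear programs and for counting walks. The third result uses Nemirovski's device of revealing one hidden object per round \cite{Ne}.

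\subsection*{Structure of this Paper} The remaining sections are organised as follows.\medskip

\paragraph{\it Section \ref{SecForm}} We fix the scaling, define Newton-type methods and record the upper bounds.\medskip

\paragraph{\it Section \ref{SecLayer}} We construct layered matrices in which one linear solve carries information across only logarithmically many levels.\medskip

\paragraph{\it Sections \ref{SecHJB} and \ref{SecGame}} We deduce the lower bounds for the HJB equation, for its linear programming and penalty formulations, and for the HJB obstacle problem.\medskip

\paragraph{\it Section \ref{SecCont}} We treat continuous controls and arbitrary randomised algorithms.\medskip

\paragraph{\it Section \ref{SecGrid}} We realise the main example as a difference scheme. We then use a theorem of Goldwasser, Kalai and Rothblum \cite{GKR} to obtain conditional lower bounds for general parallel algorithms.

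\section{Problem Formulation}\label{SecForm}

Errors are measured in the maximum norm, and $\mathbf 1$ denotes the vector of ones. We write $R(\cdot)$ for the left-hand side of \eqref{E1} or \eqref{E2}.

\begin{assumption}\label{Ass}
We have $\kappa\geq2$, and $A_u$ and $b_u$ depend continuously on $u$. All given matrices have non-positive off-diagonal entries, row sums at least $1$ and diagonal entries at most $\kappa$. The initial residual satisfies $\|R(0)\|_\infty\leq1$.
\end{assumption}

Throughout, $\gamma:=1-1/\kappa$, so that $e^{-2/\kappa}<\gamma<e^{-1/\kappa}$. The condition on a matrix $A$ says precisely that
\begin{equation}\label{EqP}
A=\kappa(I-\gamma P),\qquad P\geq0,\quad P\mathbf 1\leq\mathbf 1.
\end{equation}
We will specify $A_u$ and $\tilde A$ through the corresponding matrices $P_u$ and $\tilde P$.

\begin{la}\label{LaExplicit}
Both problems have a unique solution, of norm at most $1$. The explicit iteration $x^0=0$, $x^{k+1}=x^k-R(x^k)/\kappa$ has error at most $\gamma^k$ after $k$ steps.
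\end{la}
\begin{proof}
The iteration maps are
\begin{equation}\label{EqFix}
x\mapsto\max_u\Big\{\gamma P_ux+\frac{b_u}{\kappa}\Big\},\qquad
z\mapsto\max\Big\{\min_u\Big\{\gamma P_uz+\frac{b_u}{\kappa}\Big\},\,\gamma\tilde Pz+\frac{\tilde b}{\kappa}\Big\}.
\end{equation}
They are order-preserving $\gamma$-contractions, and they move the origin by at most $1/\kappa=1-\gamma$.
\end{proof}

\begin{definition}\label{DefNewton}
Let $\mathbf U$ be finite. A \emph{Newton-type method} keeps a finite list of vectors in $\mathbb R^N$. Initially, the list consists of $\mathbf 1$, the given right-hand sides and the diagonals of the given matrices. It can be extended in two ways.
\begin{itemize}
\item[(P)] For listed vectors $v^1,\ldots,v^m$ and any function $\varphi:\mathbb R^m\to\mathbb R$, append the vector with entries $\varphi(v^1_i,\ldots,v^m_i)$, $1\leq i\leq N$.
\item[(L)] Let $\mathcal A$ be the matrix algebra generated by the given matrices, their transposes and the matrices $\diag(v)$ with $v$ listed. Append finitely many vectors $Mv$ with $M\in\mathcal A$ and $v$ listed.
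\end{itemize}
Each use of \emph{(L)} counts as one \emph{step}, and \emph{(P)} is free. The output is a listed vector. There is no restriction on how the functions $\varphi$ and the matrices $M$ are chosen; they may even depend on the exact solution.
\end{definition}

By the Cayley--Hamilton theorem, $\mathcal A$ contains the inverse of each of its invertible elements. For the same reason, the inverse of a block matrix with blocks in $\mathcal A$ has blocks in $\mathcal A$. One step can thus solve normal equations or saddle point systems, and it can run a complete Krylov iteration with frozen coefficients. Scalars are free, so line searches, continuation in a parameter, Anderson mixing and stopping tests are covered.\bigskip

As an example, consider the penalised equation of \cite{WR},
\begin{equation}\label{EqPen}
A_{u_0}x_\rho-b_{u_0}-\rho\max_{u\in\mathbf U}\,(b_u-A_ux_\rho)^+=0 .
\end{equation}
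A Newton iteration computes the residuals $A_ux-b_u$ in one step. From these it forms, pointwise, the diagonal matrices $D_u$ that indicate the rows in which $u$ is the first control with the largest positive violation. In a second step it solves
\begin{equation*}
\Big(A_{u_0}+\rho\sum_uD_uA_u\Big)x=b_{u_0}+\rho\sum_uD_ub_u .
\end{equation*}
Smooth penalty terms, scaled or nested policy iteration, augmented Lagrangian methods and primal-dual logarithmic barrier methods fit in the same way, provided that the starting value is formed from the data by (P) and (L).

\begin{remark}\label{RemScope}
Definition \ref{DefNewton} excludes methods that use the numbering or the position of the nodes, independent random numbers at different nodes, or individual entries of products and inverses of the matrices. Examples are Gauss--Seidel sweeps, non-linear multigrid, and barriers weighted by leverage scores. Any algorithm may be used to carry out the exact solves in \emph{(L)}. Theorems \ref{ThmCont} and \ref{ThmP} do not rely on Definition \ref{DefNewton}.
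\end{remark}

The following upper bounds are classical; see Appendix \ref{App}.

\begin{prop}\label{PropUpper}
Let $|\mathbf U|=2$ and $0<\varepsilon\leq1/2$. There are Newton-type methods which solve either problem to accuracy $\varepsilon$ in $\lceil\kappa\ln(1/\varepsilon)\rceil$ steps, and Problem \ref{P1} in $O\big(\sqrt N\ln(N\kappa/\varepsilon)\big)$ steps.
\end{prop}

\section{A Family of Layered Matrices}\label{SecLayer}

Fix integers $r\geq1$, $T\geq1$ and $D\geq2$, and put $Y:=\{0,1\}^r$ and $W:=2^r$. For $\ell\geq1$, let $j(\ell)\in\{1,\ldots,r\}$ be congruent to $\ell$ modulo $r$. For $y\in Y$ and $\sigma\in\{0,1\}$, let $y^{\ell,\sigma}$ be $y$ with bit $j(\ell)$ replaced by $\sigma$. Define
\begin{equation*}
(E_\ell f)(y):=\tfrac12\big(f(y^{\ell,0})+f(y^{\ell,1})\big),\qquad f\in\mathbb R^Y.
\end{equation*}
The operators $E_\ell$ commute and preserve constants and sums. The product of any $r$ consecutive ones maps every function to a constant.\bigskip

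The nodes are arranged in \textit{levels} $0,\ldots,T$. Level $\ell\geq1$ consists of the \textit{layers} $(\ell,1),\ldots,(\ell,D)$, and level $0$ of the single layer $(0,1)$. Each layer has $4W$ nodes $(y,\alpha,\beta)$, with a \textit{position} $y\in Y$ and two \textit{registers} $\alpha,\beta\in\{0,1\}$. If $f$ is a function on one layer, we write $\bar f\in\mathbb R^Y$ for its mean over the registers.

\begin{definition}\label{DefLayered}
A matrix $P$ is \emph{layered} if its rows are as follows.
\begin{enumerate}
\item[(a)] Each node of level $0$ has weight $1$ on itself.
\item[(b)] For each $m<D$, either the rows of all layers $(\ell,m)$, $\ell\geq1$, vanish, or there is a \emph{shift} $a_m\in\{0,1\}^2$ such that node $(y,\alpha,\beta)$ of layer $(\ell,m)$ has weight $1$ on the node of layer $(\ell,m+1)$ with position $y$ and registers $(\alpha,\beta)+a_m$ modulo $2$.
\item[(c)] Node $(y,\alpha,\beta)$ of layer $(\ell,D)$ has weight $1/4$ on each of the four nodes of layer $(\ell-1,1)$ with the \emph{target position} $y^{\ell,\sigma}$, where
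\begin{equation*}
\sigma:=\alpha\quad\text{if }y=0,\qquad\sigma:=\beta\quad\text{if }y\neq0.
\end{equation*}
\end{enumerate}
\end{definition}

Thus a path through one level overwrites one bit of the position and draws new registers. The controller will be able to choose $\alpha$, which has an effect only at the position $0$. In all our layered examples, every right-hand side equals
\begin{equation}\label{Eqb}
b:=\text{the indicator of the four nodes of level $0$ with position $0$}.
\end{equation}
Assumption \ref{Ass} then holds. To reach a prescribed dimension $N$, we add isolated nodes with zero rows of $P$ and zero right-hand side. They belong to no layer and play no role.\bigskip

Let $B_\ell$ be the block of $P$ described in (c). For every $y$, exactly two of the four register values give $\sigma=0$. Consequently, every position is the target of exactly four nodes. For $f$ on layer $(\ell-1,1)$ and $g$ on layer $(\ell,D)$, we obtain
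\begin{equation}\label{EqBlock}
\overline{B_\ell f}=E_\ell\bar f,\qquad E_\ell\,\overline{B_\ell^{\top}g}=E_\ell\,\bar g .
\end{equation}
For the second identity, note that both sides, evaluated at $y$, are the mean of $g$ over the eight nodes with position $y^{\ell,0}$ or $y^{\ell,1}$. Moreover,
\begin{equation}\label{EqConst}
\bar f\text{ constant}\ \Rightarrow\ B_\ell f\text{ constant},\qquad
g\text{ constant}\ \Rightarrow\ B_\ell^{\top}g\text{ constant}.
\end{equation}

Call a vector \textit{$\lambda$-flat} if it is constant on each layer of every level greater than $\lambda$. The constant may depend on the layer. The next lemma is the main step of the argument.

\begin{la}\label{LaFlat}
Let $\lambda\geq0$ be an integer. Let $\mathcal A$ be the algebra generated by the layered matrices, their transposes and all $\diag(w)$ with $w$ $\lambda$-flat. If $M\in\mathcal A$ and $v$ is $\lambda$-flat, then $Mv$ is $(\lambda+r)$-flat.
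\end{la}
\begin{proof}
We may assume $\lambda+r<T$. For $\lambda\leq\ell\leq\lambda+r$, put
\begin{equation*}
\Pi_\ell:=E_{\ell+1}\cdots E_{\lambda+r},\qquad V_\ell:=\{f\in\mathbb R^Y:\Pi_\ell f\text{ is constant}\},
\end{equation*}
where the empty product is the identity. Then $V_\lambda=\mathbb R^Y$, while $V_{\lambda+r}$ consists of the constants. Let $\mathcal V$ be the space of all vectors whose restriction $f$ to any layer of level $\ell$ satisfies
\begin{equation*}
\bar f\in V_\ell\quad\text{if }\lambda\leq\ell\leq\lambda+r,\qquad
f\text{ is constant}\quad\text{if }\ell>\lambda+r .
\end{equation*}
There is no restriction on the levels $\ell\leq\lambda$. Every $\lambda$-flat vector lies in $\mathcal V$, and every element of $\mathcal V$ is $(\lambda+r)$-flat. It therefore suffices to show that the generators of $\mathcal A$ map $\mathcal V$ into itself. Since $\mathcal V$ is defined layer by layer, we can check this block by block.

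On each layer above level $\lambda$, the matrix $\diag(w)$ is a multiple of the identity. The block in (a) acts on an unrestricted layer. The blocks in (b) and their transposes stay within one level, and either vanish or permute the registers. In the latter case they preserve means and constants. It remains to consider $B_\ell$ and $B_\ell^\top$. Let $f$ and $g$ be the restrictions of an element of $\mathcal V$ to the layers $(\ell-1,1)$ and $(\ell,D)$.
\begin{enumerate}
\item[(i)] If $\ell\leq\lambda$, both layers are unrestricted.
\item[(ii)] If $\lambda<\ell\leq\lambda+r$, then $\Pi_{\ell-1}=\Pi_\ell E_\ell$, and \eqref{EqBlock} gives
\begin{equation*}
\Pi_\ell\,\overline{B_\ell f}=\Pi_{\ell-1}\bar f,\qquad
\Pi_{\ell-1}\overline{B_\ell^\top g}=E_\ell\Pi_\ell\,\bar g .
\end{equation*}
Both right-hand sides are constant, as required.
\item[(iii)] If $\ell>\lambda+r$, then $\bar f$ and $g$ are constant, and \eqref{EqConst} applies.
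\end{enumerate}
This proves the lemma.
\end{proof}

\begin{cor}\label{CorFlat}
Consider an instance of either problem in which all matrices have the form \eqref{EqP} with $P$ layered, and all right-hand sides are given by \eqref{Eqb}. If a Newton-type method takes fewer than $T/r$ steps, then its output is constant on layer $(T,1)$.
\end{cor}
\begin{proof}
The vectors on the initial list are $0$-flat. Operation (P) preserves $\lambda$-flatness. By Lemma \ref{LaFlat} and induction, all listed vectors are $kr$-flat after $k$ steps.
\end{proof}

\section{The Lower Bound for the Discrete HJB Equation}\label{SecHJB}

Let $\mathbf U=\{0,1\}$, and let $P_u$ be the layered matrix with shifts
\begin{equation}\label{EqHJBInstance}
a_1=(u,0),\qquad a_m=(0,0)\quad\text{for }1<m<D.
\end{equation}
We show that the solution is far from constant on layer $(T,1)$, even when $T$ is exponentially larger than $r$. For a vector $x$, let $\xi_\ell\in\mathbb R^Y$ denote $\gamma^{-D\ell}$ times the mean of $x$ over the registers in layer $(\ell,1)$.

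\begin{la}\label{LaValue}
If $T\leq W-2$, the solution of \eqref{E1} with \eqref{Eqb} and \eqref{EqHJBInstance} satisfies
\begin{equation*}
\xi_T(0)=1,\qquad\min_{y\in Y}\xi_T(y)\leq\tfrac12 .
\end{equation*}
Hence every vector that is constant on layer $(T,1)$ has error at least $\gamma^{DT}/4$.
\end{la}
\begin{proof}
We use the fixed point form \eqref{EqFix}. The function $\xi_0$ is the indicator of the position $0$. On layer $(\ell,D)$, the solution equals $\gamma^{D(\ell-1)+1}\xi_{\ell-1}(y^{\ell,\sigma})$. Each of the other layers of level $\ell$ contributes a factor $\gamma$, and in layer $(\ell,1)$ the maximum over $\alpha$ is taken. Thus
\begin{equation*}
\xi_\ell(0)=\max_{\sigma\in\{0,1\}}\xi_{\ell-1}(0^{\ell,\sigma}),\qquad
\xi_\ell(y)=(E_\ell\xi_{\ell-1})(y)\quad\text{for }y\neq0 .
\end{equation*}
By induction, $0\leq\xi_\ell\leq1$ and $\xi_\ell(0)=1$. The function $\xi_\ell$ differs from $E_\ell\xi_{\ell-1}$ only at $0$, and there by at most $1/2$. Since $E_\ell$ preserves sums,
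\begin{equation*}
\sum_{y\in Y}\xi_T(y)\leq1+T/2\leq W/2 .
\end{equation*}
The assertions follow.
\end{proof}

\begin{theorem}\label{ThmHJB}
Let $N\in\mathbb N$, $\kappa\geq2$ and $0<\varepsilon<1/4$, and suppose that
\begin{equation*}
T:=\Big\lfloor\min\Big\{\frac{\sqrt N}{4}-2,\ \frac\kappa4\ln\frac1{4\varepsilon}\Big\}\Big\rfloor\geq1 .
\end{equation*}
There is an instance of Problem \ref{P1} satisfying Assumption \ref{Ass}, with two controls and at most five non-zero entries in each row and column of each matrix, on which every Newton-type method needs at least
\begin{equation*}
\frac{T}{\lceil\log_2(T+2)\rceil}
\end{equation*}
steps to reach accuracy $\varepsilon$.
\end{theorem}
\begin{proof}
Take $D=2$ and $r=\lceil\log_2(T+2)\rceil$, so that $T+2\leq W<2(T+2)$. The layers contain $4W(2T+1)\leq16(T+2)^2\leq N$ nodes. By Corollary \ref{CorFlat} and Lemma \ref{LaValue}, the error after fewer than $T/r$ steps is at least
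\begin{equation*}
\tfrac14\gamma^{2T}>\tfrac14e^{-4T/\kappa}\geq\varepsilon .\qedhere
\end{equation*}
\end{proof}

For $\varepsilon\leq1/8$, Theorem \ref{ThmHJB} and Proposition \ref{PropUpper} differ by a factor $O(\ln N\cdot\ln(N\kappa/\varepsilon))$. The hard instance does not depend on the method. It also gives a lower bound for linear programming with small integer data and constant absolute accuracy.

\begin{cor}\label{CorLP}
For all large $N$, there is an instance with two controls, in which the matrices $4A_u$ are sparse and have integer entries of size $O(\sqrt N)$, with the following property. Every Newton-type method needs $\Omega(\sqrt N/\ln N)$ steps to find a feasible point of
\begin{equation}\label{EqLP}
\text{minimise }\ \mathbf 1^\top x\quad\text{subject to }\ A_ux\geq b_u,\quad u\in\{0,1\},
\end{equation}
whose objective value is within $1/11$ of the optimum.
\end{cor}
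\begin{proof}
The first map in \eqref{EqFix} is order-preserving and does not increase a feasible point. Hence every feasible point dominates the solution of \eqref{E1}, which is itself feasible. The objective gap therefore bounds the error in the maximum norm. Apply Theorem \ref{ThmHJB} with $\kappa=\lceil\sqrt N\rceil$ and $\varepsilon=1/11$.
\end{proof}

In particular, no Newton-type method extends the $N^{1/3}$ bound of \cite{Vl} from the symmetric obstacle problem to two general M-matrices. We next show that the cost of solving the penalised equation must grow almost linearly in the penalty parameter, until it reaches the other two thresholds.

\begin{cor}\label{CorPen}
Suppose that $T:=\lfloor\min\{\sqrt N/4-2,\,\kappa/4,\,\rho/2\}\rfloor\geq1$. There is a sparse instance with two controls on which every Newton-type method needs at least $T/\lceil\log_2(T+2)\rceil$ steps to approximate the solution $x_\rho$ of \eqref{EqPen}, with $u_0=0$, to within $1/25$.
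\end{cor}
\begin{proof}
Choose $D$ and $r$ as in the proof of Theorem \ref{ThmHJB}. Equation \eqref{EqPen} is equivalent to \eqref{E1} with $P_1$ replaced by $(P_0+\rho P_1)/(1+\rho)$. Comparing the maps \eqref{EqFix}, we get $0\leq x_\rho\leq x$, so the means $\xi^\rho_\ell$ of $x_\rho$ satisfy $\min_y\xi^\rho_T(y)\leq1/2$. At the position $0$, use the first control if $\alpha=0$ and the second if $\alpha=1$. This gives
\begin{equation*}
\xi^\rho_\ell(0)\geq\Big(1-\frac1{2(1+\rho)}\Big)\xi^\rho_{\ell-1}(0),
\end{equation*}
and so $\xi_T^\rho(0)\geq3/4$. A vector that is constant on layer $(T,1)$ thus has distance at least $\gamma^{2T}/8>1/(8e)>1/25$ from $x_\rho$. Now use Corollary \ref{CorFlat}.
\end{proof}

\section{The Lower Bound for the Discrete Obstacle Problem}\label{SecGame}

In Section \ref{SecHJB}, we needed $W>T$ to keep paths from reaching the position $0$ by chance. This is the origin of the square root. In Problem \ref{P2}, a second player can keep them away, and two positions are enough.

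\begin{theorem}\label{ThmGame}
Let $N\in\mathbb N$, $\kappa\geq2$ and $0<\varepsilon<1/2$, and suppose that
\begin{equation*}
T:=\Big\lfloor\min\Big\{\frac{N-8}{24},\ \frac\kappa6\ln\frac1{2\varepsilon}\Big\}\Big\rfloor\geq1 .
\end{equation*}
There is an instance of Problem \ref{P2} satisfying Assumption \ref{Ass}, with two controls and at most five non-zero entries in each row and column of each matrix, on which every Newton-type method needs at least $T$ steps to reach accuracy $\varepsilon$. In this instance, $\tilde A$ is not diagonal.
\end{theorem}
\begin{proof}
Take $r=1$ and $D=3$, which uses $8(3T+1)\leq N$ nodes. For $u\in\{0,1\}$, let $P_u$ have the shifts $a_1=(0,0)$ and $a_2=(0,u)$. Let $\tilde P$ have the shift $a_1=(1,0)$ and zero rows on the layers $(\ell,2)$.

The solution is non-negative. By \eqref{EqFix}, the minimum over $\beta$ is therefore taken in layer $(\ell,2)$, and the maximum over $\alpha$ in layer $(\ell,1)$. Its means satisfy
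\begin{equation*}
\xi_\ell(0)=\max\{\xi_{\ell-1}(0),\xi_{\ell-1}(1)\},\qquad
\xi_\ell(1)=\min\{\xi_{\ell-1}(0),\xi_{\ell-1}(1)\}.
\end{equation*}
Hence $\xi_T(0)=1$ and $\xi_T(1)=0$. By Corollary \ref{CorFlat}, the error after fewer than $T$ steps is at least $\gamma^{3T}/2>e^{-6T/\kappa}/2\geq\varepsilon$.
\end{proof}

If $\varepsilon\leq1/4$ and $\kappa\ln(1/\varepsilon)\leq N$, explicit iteration is thus optimal among Newton-type methods up to a constant factor. The lower bound carries over to any class of discrete Isaacs equations that contains Problem \ref{P2}.

\section{Continuous Control}\label{SecCont}

We now take $\mathbf U=[0,1]$ and, as in \cite{WR}, assume only that the data are continuous in the control. An algorithm then learns about the equation by optimising over the control or by sampling it. We count the rounds in which it does so, and leave everything else free.

\begin{definition}\label{DefSweep}
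In a \emph{sweep of width $q$}, an algorithm submits up to $q$ vectors $x\in\mathbb R^N$ and up to $q$ controls. For each submitted $x$ and each row $i$, it receives the smallest minimiser of $u\mapsto(A_ux-b_u)_i$, together with the corresponding row of $A_u$ and entry of $b_u$. For each submitted control $u$, it receives $A_u$ and $b_u$. Between sweeps, it may perform arbitrary randomised computations on the answers received.
\end{definition}

One iteration of policy iteration, or of Newton's method for \eqref{EqPen}, takes one sweep of width one. By Lemma \ref{LaExplicit}, the error $\gamma^k$ is attainable with $k$ such sweeps. We show that this is optimal up to a factor $8$. For even $W$ and $x\in\mathbb R^W$, put
\begin{equation*}
H(x):=\max\big\{\text{mean of the $W/2$ largest entries of $x$},\ \max_ix_i-1\big\}.
\end{equation*}

\begin{la}\label{LaHide}
Let $x\in\mathbb R^W$ and $\delta>0$, and let $S$ be a uniformly random subset of $\{1,\ldots,W\}$ of size $s$. Then
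\begin{equation*}
\mathbb P\Big[\frac1s\sum_{i\in S}x_i-\delta>H(x)\Big]\leq e^{-s\delta^2/2}.
\end{equation*}
\end{la}
\begin{proof}
Put $a:=H(x)$ and $x_i':=\max\{x_i,a-1\}$, so that $x_i\leq x_i'$ and $|x'_i-a|\leq1$. We claim that the mean of $x'$ is at most $a$. If the $W/2$ largest entries of $x$ are all at least $a-1$, they are also the largest entries of $x'$, and the claim follows from the definition of $H$. Otherwise, at least half of the entries of $x'$ equal $a-1$, and the others are at most $a+1$.

Hoeffding's inequality, which also holds for sampling without replacement \cite{Ho}, states that the mean of $s$ samples from an interval of length $2$ exceeds its expectation by $\delta$ with probability at most $e^{-s\delta^2/2}$. Apply it to $x'$.
\end{proof}

\begin{theorem}\label{ThmCont}
Let $\kappa\geq2$ and $k,q\in\mathbb N$. There is a finite family of instances of Problem \ref{P1} with $\mathbf U=[0,1]$, satisfying Assumption \ref{Ass} and of dimension
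\begin{equation*}
N=O\big(k^4\gamma^{-3k}\ln(2qk)\big),
\end{equation*}
with the following property. Every algorithm that uses $k$ sweeps of width $q$ has, on some instance of the family, an error of at least $\gamma^{k+1}/4$ with probability at least $1/2$.
\end{theorem}
\begin{proof}
Put
\begin{equation*}
T:=k+1,\quad\delta:=\frac{\gamma^T}{4T},\quad M:=8qkT,\quad s:=\lceil2\delta^{-2}\ln M\rceil,\quad W:=2\lceil s/\delta\rceil .
\end{equation*}
We use layers $0,\ldots,T$ of $W$ nodes each, which gives the stated dimension. Independently and uniformly, choose a set $S_\ell$ of $s$ nodes in each layer $\ell$, and for each $\ell\geq1$ one interval $I_\ell$ from the partition of $[1/2,1]$ into $M$ equal intervals.\medskip

\textit{The instance.} On layer $0$, the equation is $x=\mathbf 1_{S_0}$. An \textit{option} for a node $i$ of layer $\ell\geq1$ is a pair $(p,c)$, where $p$ is a probability vector on layer $\ell-1$ and $c\geq0$. It defines the row $\kappa(e_i-\gamma p)^\top$ and the right-hand side $-\kappa\gamma c$. The \textit{public} options are the uniform distributions on sets of $W/2$ nodes, with $c=0$, and the point masses, with $c=1$. Their largest value of $p^\top x-c$ is $H$, applied to the restriction of $x$ to layer $\ell-1$. The nodes of $S_\ell$ also have a \textit{hidden} option, namely the uniform distribution on $S_{\ell-1}$ with $c=\delta$.

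As $u$ runs through $[0,1/2]$, the option follows a fixed polygonal path through all public options. On $[1/2,1]$ it stays at the end of this path, except that for the nodes of $S_\ell$ it moves linearly to the hidden option and back while $u\in I_\ell$. Assumption \ref{Ass} is satisfied. The intermediate options are convex combinations, so they do not affect the optimal value.\medskip

\textit{The solution.} On layer $\ell$, it has the form $a_\ell+d_\ell\mathbf 1_{S_\ell}$, where $a_0=0$, $d_0=1$ and, by \eqref{EqFix},
\begin{equation*}
a_\ell=\gamma\Big(a_{\ell-1}+\frac{2s}Wd_{\ell-1}\Big),\qquad
d_\ell=\gamma\Big(d_{\ell-1}-\frac{2s}Wd_{\ell-1}-\delta\Big)^+ .
\end{equation*}
Here we used that $0\leq d_{\ell-1}\leq1$, so that the point masses bring no gain. These numbers are not random. Since $2s/W\leq\delta$, we have $d_\ell\geq\gamma d_{\ell-1}-2\delta$, and so $d_T\geq\gamma^T-2T\delta=\gamma^T/2$.\medskip

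\textit{The information.} Fix the random choices of the algorithm. In a \textit{reference run}, we answer sweep $m$ as if the hidden options were present only in the layers $1,\ldots,m$. The queries of sweep $m$ in this run depend only on $S_0,\ldots,S_{m-1}$ and $I_1,\ldots,I_{m-1}$.

The true answer to one of these queries can be different only if, for some $\ell>m$, a submitted control lies in the interior of $I_\ell$, or the hidden option of layer $\ell$ is strictly better than all public options at a submitted vector. Indeed, in the absence of a strict gain, the smallest optimal control lies in $[0,1/2]$ and is unchanged. For $\ell>m$, both $I_\ell$ and $S_{\ell-1}$ are independent of the queries. By Lemma \ref{LaHide}, each of these events has probability at most $1/M$. There are at most $2qkT$ of them. Hence the true run coincides with the reference run with probability at least $3/4$.

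The output of the reference run is independent of $S_T$. As $d_T\geq\gamma^T/2$, a given vector has error less than $\gamma^T/4$ for at most one of the $\binom Ws\geq4$ possible sets $S_T$. So the true run has error less than $\gamma^T/4$ with probability at most $1/2$. Averaging over the random choices of the algorithm and selecting an instance completes the proof.
\end{proof}

For $\gamma^k$ of order $\varepsilon$, the dimension is polynomial in $\kappa$, $1/\varepsilon$ and $\ln q$. The rows in this example have many non-zero entries, and there is no useful bound on the modulus of continuity in the control.

\section{Difference Schemes and Parallel Algorithms}\label{SecGrid}

Let $h=1/n$, and consider a rectangle of grid points $(t,p)$ with $0\leq t,p<n$. We prescribe $x(0,p)=g(p)$, set $x=0$ outside the rectangle, and define, for $t\geq1$,
\begin{equation}\label{EqScheme}
(A_ux-b_u)(t,p):=\frac1h\Big[x(t,p)-(1-h)\sum_{|e|\leq3}w_u(t,p,e)\,x(t-1,p+e)\Big]-f_u(t,p),
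\end{equation}
where the weights $w_u(t,p,\cdot)$ are non-negative and sum to one. This is a monotone scheme, with $\kappa=n$, for the first order equation
\begin{equation*}
\min_{u\in\mathbf U}\{V+\partial_1V-c_u\,\partial_2V-f_u\}=0,\qquad c_u:=\sum_ee\,w_u(\cdot,\cdot,e).
\end{equation*}

\subsection{Mesh Dependence of Newton-Type Methods}
The example of Section \ref{SecHJB} has this form, with weights that vary on the scale of the mesh.

\begin{cor}\label{CorGrid}
For every $n\geq64$, there is a scheme \eqref{EqScheme} with two controls, $f_u=0$ and $0\leq g\leq1$, on which every Newton-type method needs $\Omega\big(h^{-1/2}/\ln(1/h)\big)$ steps to reach an error below $1/16$.
\end{cor}
\begin{proof}
Let $W$ be the largest power of two with $W\leq\sqrt n/2$, and take $T=W-2$ and $D=4W+2$ in \eqref{EqHJBInstance}. Then $DT<n$ and $4W\leq n$. Place layer $(\ell,m)$ in row $t=D\ell-m+1$. In the first two layers of a level, and in level $0$, place $(y,\alpha,\beta)$ in column $4y+2\beta+\alpha$, reading $y$ as a binary number.

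Any permutation of $4W$ objects in a line is a product of $4W$ rounds of disjoint adjacent transpositions, as in odd-even transposition sort. We can therefore order the layers $3,\ldots,D$ so that each transition changes the column by at most one, and so that in layer $D$ the four nodes with target position $y'$ occupy the columns $4y',\ldots,4y'+3$. The instance now has the form \eqref{EqScheme}. By Corollary \ref{CorFlat} and Lemma \ref{LaValue}, the error after fewer than $(W-2)/\log_2W$ steps is at least $(1-h)^n/4\geq1/16$.
\end{proof}

\subsection{General Parallel Algorithms}
We finally drop Definition \ref{DefNewton} for finite control sets as well, at the cost of a complexity assumption. Below, \textit{uniform} means constructible in logarithmic space. The class NC consists of the problems solved by uniform Boolean circuits of polynomial size and polylogarithmic depth. Solving a linear system lies in NC (cf.\,\cite{Cs}). So does any method that makes polylogarithmically many iterations, each of them in NC, with numbers of polynomial length.

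Solving Markov decision processes exactly is P-complete \cite{PT}. The reduction involves exponentially small differences, so it does not rule out a mesh-independent rate of convergence. To obtain a constant gap, we combine the known correspondence between such processes and space-bounded proof systems (cf.\,\cite{Co}) with the following result.

\begin{prop}\label{PropGKR}
Suppose that a language is decided, on inputs of length $m$, by uniform circuits of polynomial size and depth $d(m)$. Then it has a public-coin interactive proof in which the verifier runs in polynomial time and space $O(\log m)$, and $d(m)(\log m)^{O(1)}$ bits are exchanged. Inputs in the language are accepted with probability $1$ by a suitable prover, and other inputs with probability at most $1/2$ by every prover.
\end{prop}
\begin{proof}
This is the main theorem of \cite{GKR}, for circuits of polynomial size.
\end{proof}

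\begin{theorem}\label{ThmP}
\emph{(i)} Consider \eqref{EqScheme} on the $n\times n$ grid with the four constant velocities $c_u\in\{0,\frac12,1,2\}$ and the weights of linear interpolation. Let the input be $g\in\{0,1\}^n$ and $f_u(t,p)\in\{0,-n\}$, with $\max_uf_u=0$ at every node. Approximating the solution to within $1/12$ is P-hard under logarithmic space reductions. It is therefore not possible in NC unless $\mathrm P=\mathrm{NC}$.

\emph{(ii)} Suppose that, for some $0<\delta<1$, uniform circuits of size $N^{O(1)}$ and depth $\kappa^{1-\delta}(\log N)^{O(1)}$ solve Problem \ref{P1} to within $1/20$ whenever $|\mathbf U|=2$, $\kappa\leq N$ is an integer, and the entries of $P_u$ and $b_u$ lie in $\{0,\frac12,1\}$. Then, for every $\eta>0$, every language in P has uniform circuits of polynomial size and depth $O(m^\eta)$.
\end{theorem}
\begin{proof}
Take a language as in Proposition \ref{PropGKR} and an input. Pad the protocol so that exactly $\tau\geq2$ bits are exchanged. Number the configurations of the verifier $0,\ldots,w-1$, with $w=m^{O(1)}$ and $0$ the initial one. Before each bit, the configuration determines whether a fair coin or the prover supplies it, and which configuration follows each value of the bit. This table can be computed in logarithmic space. As the coins are public, the best acceptance probability $\pi$ is found by backward induction, taking an average for a coin and a maximum for the prover. Either $\pi=1$ or $\pi\leq1/2$.\medskip

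(ii) Use one node for each configuration and each stage $0,\ldots,\tau$. At a prover's node, $P_u$ leads to the successor for the bit $u$. At a coin node, both controls average the two successors. The final nodes have weight $1$ on themselves, and $b_u$ is the indicator of the accepting ones. With $\kappa=\tau$, the solution at the initial node is $\gamma^\tau\pi$, where $\gamma^\tau\geq1/4$. Accuracy $1/20$ thus decides the input.

Logarithmic space computations have uniform circuits of polynomial size and depth $O(\log^2m)$. So the hypothesis replaces depth $d(m)$ by $d(m)^{1-\delta}(\log m)^{O(1)}$ and keeps the size polynomial. Every language in P has uniform circuits of polynomial size, and a fixed number of repetitions gives the claim.\medskip

(i) Let the language be in P. Call a control \textit{allowed} at a node if $f_u=0$ there. By induction on $t$, the solution lies in $[0,1]$ and only allowed controls matter, since the others incur a loss of $1$ in \eqref{EqFix}. We lay out the backward induction from the top row downwards. Unless stated otherwise, only the velocity $0$ is allowed.

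At the start of stage $\ell$, configuration $z$ is represented in column $4(\ell w+z)$. In the first row of the stage, allow there the velocity $\frac12$ alone for a coin, and the velocities $0$ and $1$ for the prover. In the second row, allow only the velocity $1$ in the columns $4(\ell w+z)+1$. The $2w$ pairs of a configuration and a bit now occupy distinct even columns.

Lead these pairs, one after the other, to the columns of their successors in stage $\ell+1$. Each makes one move of length $1$, then moves of length $2$, and a last move of length $1$, for which we reserve $4w$ rows. A moving pair travels on odd columns, while all others wait on even ones. Paths therefore meet only at a common successor.

A stage takes $8w^2+2$ rows. Put $n:=\tau(8w^2+2)+1$, which exceeds the number of columns used, and let $g$ indicate the columns of the accepting configurations of stage $\tau$. The layout is computable in logarithmic space, and $x(n-1,0)=(1-h)^{n-1}\pi$. Since $(1-h)^{n-1}\geq1/e$ and $1/(2e)>2/12$, accuracy $1/12$ decides the input.
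\end{proof}

Dividing the data in (i) by $n$ gives the same conclusion for data bounded by $1$ and accuracy $h/12$.

\section{Conclusion}
For general monotone systems, neither penalisation nor any other Newton-type method in the sense of Definition \ref{DefNewton} has a mesh-independent iteration count. Up to logarithms, the worst-case count for the HJB equation with two controls is $\min\{\kappa\ln(1/\varepsilon),\sqrt N\}$. For the min-max problem with a general second matrix, explicit iteration remains optimal until $\kappa\ln(1/\varepsilon)$ reaches $N$. A proof of the fast convergence seen in \cite{WR} must therefore use more than the M-matrix property, for instance ellipticity, the single space dimension or the fact that $\tilde A$ is the identity. We do not know whether the exponent $1/2$ in Theorem \ref{ThmHJB} persists for methods that use leverage scores or independent randomness at each node.

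\appendix

\section{The Upper Bounds}\label{App}

\begin{proof}[Proof of Proposition \ref{PropUpper}]
An explicit iteration consists of one use of (L) followed by (P), so the first bound follows from Lemma \ref{LaExplicit}.

For the second, we use the following property of the two-phase logarithmic barrier method (cf.\,\cite[Section 2.4]{Re}). Let a bounded polytope $K$ be given by $\nu$ inequalities, and let $x'$ be an interior point such that $x'-\sigma(K-x')\subset K$ for some $0<\sigma\leq1$. Starting from $x'$, the method minimises a linear function over $K$, up to a fraction $\delta$ of its range, in $O(\sqrt\nu\ln(\nu/(\sigma\delta)))$ Newton iterations.

Apply this to \eqref{EqLP} with the additional constraints $x\leq3\cdot\mathbf 1$, so that $\nu=3N$. As in the proof of Corollary \ref{CorLP}, feasible points dominate the solution, and so $K\subset[-1,3]^N$. The point $x'=2\cdot\mathbf 1$ satisfies $A_ux'-b_u\geq\mathbf 1$, and $\|A_u\|_\infty\leq2\kappa$. Hence $K$ contains the cube of radius $1/(2\kappa)$ about $x'$, and we may take $\sigma=1/(6\kappa)$. The choice $\delta=\varepsilon/(4N)$ gives accuracy $\varepsilon$.

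Each iteration computes the slacks in one step. If $D_0$, $D_1$ and $D_2$ are the diagonal matrices of their reciprocals, the gradient of the barrier is $(D_2-\sum_uA_u^\top D_u)\mathbf 1$ and its Hessian is $D_2^2+\sum_uA_u^\top D_u^2A_u$. The Newton system is therefore solved in one further step.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BS} G. Barles and P. E. Souganidis. Convergence of approximation schemes for fully nonlinear second order equations. \textit{Asymptotic Anal.}, 4:271--283, 1991.

\bibitem{BMZ} O. Bokanowski, S. Maroso and H. Zidani. Some convergence results for Howard's algorithm. \textit{SIAM J. Numer. Anal.}, 47:3001--3026, 2009.

\bibitem{CFI} J.-Y. Cai, M. F\"urer and N. Immerman. An optimal lower bound on the number of variables for graph identification. \textit{Combinatorica}, 12:389--410, 1992.

\bibitem{Co} A. Condon. \textit{Computational Models of Games}. MIT Press, 1989.

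\bibitem{Cs} L. Csanky. Fast parallel matrix inversion algorithms. \textit{SIAM J. Comput.}, 5:618--623, 1976.

\bibitem{DNT} A. Deza, E. Nematollahi and T. Terlaky. How good are interior point methods? Klee--Minty cubes tighten iteration-complexity bounds. \textit{Math. Program.}, 113:1--14, 2008.

\bibitem{Fe} J. Fearnley. Exponential lower bounds for policy iteration. In \textit{Proc. ICALP}, 2010.

\bibitem{FL} P. A. Forsyth and G. Labahn. Numerical methods for controlled Hamilton-Jacobi-Bellman PDEs in finance. \textit{J. Comput. Finance}, 11(2), 2007.

\bibitem{GKR} S. Goldwasser, Y. T. Kalai and G. N. Rothblum. Delegating computation: interactive proofs for muggles. \textit{J. ACM}, 62(4), Article 27, 2015.

\bibitem{GG} V. Goyal and J. Grand-Cl\'ement. A first-order approach to accelerated value iteration. \textit{Oper. Res.}, 71:517--535, 2023.

\bibitem{GKMS} M. Grohe, K. Kersting, M. Mladenov and E. Selman. Dimension reduction via colour refinement. In \textit{Proc. ESA}, 2014.

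\bibitem{Ho} W. Hoeffding. Probability inequalities for sums of bounded random variables. \textit{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem{JPR} E. Johnson, C. Pike-Burke and P. Rebeschini. Optimal convergence rate for exact policy mirror descent in discounted Markov decision processes. In \textit{Proc. NeurIPS}, 2023.

\bibitem{KV} M. Kaul and L. A. V\'egh. Markov decision processes have exponential straight line complexity. arXiv:2612.34243, 2026.

\bibitem{LPS} M. Lichter, I. Ponomarenko and P. Schweitzer. Walk refinement, walk logic, and the iteration number of the Weisfeiler-Leman algorithm. In \textit{Proc. LICS}, 2019.

\bibitem{Ne} A. Nemirovski. On parallel complexity of nonsmooth convex optimization. \textit{J. Complexity}, 10:451--463, 1994.

\bibitem{PT} C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of Markov decision processes. \textit{Math. Oper. Res.}, 12:441--450, 1987.

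\bibitem{PH} I. P. A. Papadopoulos and M. Hinterm\"uller. Mesh-dependent iteration count growth in primal-dual active set strategies. arXiv:2607.26622, 2026.

\bibitem{Re} J. Renegar. \textit{A Mathematical View of Interior-Point Methods in Convex Optimization}. SIAM, 2001.

\bibitem{SR} M. S. Santos and J. Rust. Convergence properties of policy iteration. \textit{SIAM J. Control Optim.}, 42:2094--2115, 2004.

\bibitem{SS} I. Smears and E. S\"uli. Discontinuous Galerkin finite element approximation of Hamilton--Jacobi--Bellman equations with Cordes coefficients. \textit{SIAM J. Numer. Anal.}, 52:993--1016, 2014.

\bibitem{TY} M. J. Todd and Y. Ye. A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. \textit{Ann. Oper. Res.}, 62:233--252, 1996.

\bibitem{Vl} A. Vladu. Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices. arXiv:2504.20619, 2025.

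\bibitem{WR} J. H. Witte and C. Reisinger. Penalty methods for the solution of discrete HJB equations -- continuous control and obstacle problems. \textit{SIAM J. Numer. Anal.}, 50:595--625, 2012. arXiv:1105.5954.

\end{thebibliography}

\end{document}
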